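\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lap}{Lap}

\title[Learning Bias-Free Networks in Polynomial Time]{On Learning Bias-Free One Hidden Layer Neural Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of learning a bias-free one hidden layer ReLU network of width $k$ from independent standard Gaussian examples in $\R^d$, when the label noise is zero or exponentially small. We prove that every such network with integer weights of magnitude at most $Q$ can be recovered exactly in time $\poly(d,k,Q)$. This holds even when: (1) the width far exceeds the dimension, (2) the output weights have arbitrary signs, and (3) the hidden weights satisfy arbitrary linear dependencies. More generally, we learn in polynomial time every bias-free network with bounded rational weights whose distinct hidden directions are at inverse polynomial angles. The algorithm uses lattice basis reduction to read the gradient of the network off each example. It then locates neurons through a quadratic statistic of the gradient, in which their contributions cannot all cancel.
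\end{abstract}
\maketitle

\section{Introduction}

A one hidden layer ReLU network of width $k$ is a function $f(x)=\sum_{i=1}^k c_i(\ip{u_i,x}+b_i)_+$ on $\R^d$. A learner observes independent pairs $(x,f(x)+\xi)$, where $x\sim N(0,I_d)$ and $\xi$ is noise of magnitude $\sigma$. Two goals are commonly studied:
\begin{enumerate}
\item \textit{PAC learning}: find $\hat f$ such that $\E(\hat f(x)-f(x))^2$ is small.
\item \textit{Parameter recovery}: identify the neurons of $f$.
\end{enumerate}

Li, Zadik and Zampetakis \cite{LZZ24} proved that, under worst-case lattice assumptions, even the first goal is out of reach in polynomial time when $\sigma=1/\poly(d)$. They singled out exponentially small $\sigma$ as the case their work leaves open, noting that lattice basis reduction learns a single cosine neuron in that regime \cite{SZB21}. For \emph{bias-free} networks, that is, when all $b_i=0$, the noiseless problem is also a standard benchmark of learning theory \cite{DKKZ20,CDGKM23,DK24,CN24}. The known polynomial-time algorithms restrict either the signs of the $c_i$ or the linear dependencies among the $u_i$. This leads to the following question.
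\begin{center}
\emph{Can wide networks be learned in polynomial time from noiseless Gaussian examples,\\ with no condition on signs or on linear independence?}
\end{center}
We show that the answer is yes for all bias-free networks with polynomially bounded integer weights, and that these networks can in fact be recovered exactly.

\subsection{Prior work}
Moment methods recover a network in polynomial time when the $u_i$, or their tensor powers of a fixed order, are robustly linearly independent \cite{JSA15,ZSJBD17,BJW19,ATV21}. If one only knows that the pairwise angles are at least $\Delta$, independence is guaranteed at order about $\min\{k,\Delta^{-2}\log k\}$, and this order appears in the exponent of the running time. For general bias-free networks, the known running times include $\poly(d)\,2^{\poly(k/\eps)}$ \cite{CKM21a} and $(dk/\eps)^{O(k)}$ \cite{DK24}; see also \cite{CDGKM23,CN24}. Recently, fully polynomial algorithms were found for positive output weights \cite{DDWZ26,Zhe26}, improving on \cite{DK25}, and the case of few negative output weights was treated in \cite{FN26}.

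With arbitrary signs, the contributions of the neurons to all low-order moments can cancel. This is the source of the superpolynomial lower bounds for correlational statistical queries in \cite{GGJKK20,DKKZ20}. The hard networks in both papers are bias-free and noiseless, and their distinct directions are at angles $\Omega(1/k)$. So angular separation does not remove the cancellation.

Noiseless learning is cryptographically hard for deeper networks with biases \cite{DV21,CGKM22}. If the learner may choose its inputs, one hidden layer can be learned from value queries \cite{CKM21b,Liu25} and, under linear independence, from gradient queries \cite{MSDH19}. Our learner makes no queries.

\subsection{Contribution}
Our main result is the following.

\begin{theorem}[Informal; see Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}]
Let $f(x)=\sum_{i=1}^k c_i(\ip{u_i,x})_+$, and suppose that the label noise is zero or exponentially small.
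\begin{enumerate}
\item If all weights are integers of magnitude at most $Q$, then $f$ can be recovered exactly from Gaussian examples in time $\poly(d,k,Q)$.
\item If the weights are rational, $\sum_i|c_i|\|u_i\|\le 1$, and any two of the lines $\R u_i$ either coincide or make an angle at least $\Delta$, then $f$ can be learned to error $\eps$ in time polynomial in $d,k,1/\Delta,1/\eps$ and the bit length of $f$.
\end{enumerate}
\end{theorem}

To our knowledge, the previous bounds for these classes were exponential in $k$ when $d$, $Q$ and $1/\Delta$ are polynomial in $k$. The dependence on $Q$ in part (1) cannot be made subpolynomial, even with unlimited computation (see Section~\ref{sec:main}).

Most of the work goes into a result of independent interest, Theorem~\ref{thm:grad}: a separated bias-free network can be learned in polynomial time from its \emph{gradients} at random Gaussian points. That theorem allows real weights, and Gaussian noise of any polynomial variance on the gradients. Rational weights and exponentially small noise are needed only to compute gradients from labels.

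We state the limits of the result plainly. It gives the kind of algorithm asked about in \cite{LZZ24} for bias-free networks, and says nothing about networks with biases, which the hard instances of \cite{LZZ24} use. It also does not give PAC learning in time independent of $\Delta$.

\subsection{Organization}
Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:main} contains the formal statements and an outline of the proof. Section~\ref{sec:lll} converts labels into gradients. Section~\ref{sec:moments} introduces the moments we use, and Section~\ref{sec:find} shows how to extract candidate directions from them. Section~\ref{sec:learn} completes the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
For vectors, matrices and tensors, $\ip{\cdot,\cdot}$ is the entrywise inner product and $\|\cdot\|$ is the associated norm. The operator norm is $\|\cdot\|_{\rm op}$. We write $e_b$ for standard basis elements, $\Lap$ for the Laplacian, and $C$ for sufficiently large absolute constants. For unit vectors $w,w'$ let
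\[
s(w,w')=\sqrt{1-\ip{w,w'}^2}=\|ww^\top-w'w'^\top\|/\sqrt2 .
\]
This is a metric on lines. It equals the distance from $w$ to $\R w'$, and $\min_\pm\|w\pm w'\|\le\sqrt2\,s(w,w')$.

\subsection{Networks and learning models}
Using $t_+=(t+|t|)/2$ and merging parallel neurons, we write a bias-free network $\sum_{i\le k}c_i(\ip{u_i,x})_+$ in the \emph{normal form}
\begin{equation}\label{eq:normal}
f(x)=\ip{v,x}+\sum_{i}a_i|\ip{w_i,x}| .
\end{equation}
Here there are at most $k$ terms, the $a_i$ are nonzero, and the $w_i$ are pairwise non-parallel unit vectors. We call the pairs $(a_i,w_i)$ the \emph{neurons} of $f$, and set
\[
W(f)=\|v\|+\sum_i|a_i|\le\sum_i|c_i|\|u_i\| .
\]
The network is \emph{$\Delta$-separated} if $s(w_i,w_l)\ge\Delta$ for all $i\ne l$. For almost every $x$,
\begin{equation}\label{eq:euler}
\nabla f(x)=v+\sum_i a_i\sgn(\ip{w_i,x})w_i,\qquad f(x)=\ip{\nabla f(x),x}.
\end{equation}

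A \emph{labeled example with noise level $\sigma$} is a pair $(x,y)$ with $x\sim N(0,I_d)$ and $|y-f(x)|\le\sigma$; the noise may be adversarial. A \emph{gradient example with noise level $\nu$} is a pair $(x,\nabla f(x)+\zeta)$, where $x\sim N(0,I_d)$ and $\zeta\sim N(0,\nu^2I_d)$ are independent. The variables $x$ and $\zeta$ are drawn afresh for each example.

\begin{definition}
A network $\hat f(x)=\ip{\hat v,x}+\sum_t\hat a_t|\ip{\hat w_t,x}|$ \emph{$\eps$-recovers} $f$ if $\|\hat v-v\|\le\eps$ and there is an injective map $t\mapsto i(t)$ such that $|\hat a_t-a_{i(t)}|\le\eps$ and $s(\hat w_t,w_{i(t)})\le\eps$ for all $t$, while $|a_i|\le\eps$ for every $i$ outside its image.
\end{definition}

By the triangle inequality, $\eps$-recovery implies
\begin{equation}\label{eq:pac}
\big(\E(\hat f(x)-f(x))^2\big)^{1/2}\le (k+1+2W(f))\,\eps .
\end{equation}

The lattice step in Section~\ref{sec:lll} works with rationals of polynomial bit length. As is usual for moment methods, we describe the other steps in real arithmetic, with Gaussian sampling and symmetric eigendecomposition as primitives.

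\subsection{Hermite tensors and tensor trains}
The normalized Hermite tensor of order $m$ is $H_m(x)=(m!)^{-1/2}\,\nabla_t^m e^{\ip{t,x}-\|t\|^2/2}\big|_{t=0}$. For bounded $F$ and $x\sim N(0,I_d)$, a Gaussian change of variables gives
\begin{equation}\label{eq:stein}
\sqrt{m!}\;\E[F(x)H_m(x)]=\nabla_t^m\,\E F(x+t)\big|_{t=0}.
\end{equation}

We use tensors of polynomially large order, so they must be stored implicitly. A \emph{train} of order $m$ and rank $r$ \cite{Ose11} is a tensor $A\in(\R^d)^{\otimes m}$ presented as
\[
A(i_1,\dots,i_m)=A_1[i_1]A_2[i_2]\cdots A_m[i_m],
\]
where the $A_l[i]$ are matrices with at most $r$ rows and columns and the product is $1\times1$. A tensor product of trains of rank $r$ is a train of rank $r$.

Implicit estimators for Hermite tensors appear in \cite{LL22,DK25}. We use the following version, which is a discretized iterated It\^o integral.

\begin{lemma}\label{lem:features}
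For each $m\ge0$ there is a random tensor $Z_m(x)$, depending on $x$ and on independent auxiliary randomness, such that for $x\sim N(0,I_d)$ and every fixed tensor $A$ of order $m$,
\[
\E[Z_m(x)\mid x]=H_m(x),\qquad \E\ip{A,Z_m(x)}^2\le2\|A\|^2 .
\]
If $A$ is a train of rank $r$, then $\ip{A,Z_m(x)}$ can be computed in time $\poly(d,m,r)$.
\end{lemma}

\begin{proof}
Set $Z_0=1$. For $m\ge1$ let $n=m^2$, draw independent $h_1,\dots,h_n\sim N(0,I_d)$ with average $\bar h$, and put $g_t=x/\sqrt n+h_t-\bar h$. Define
\[
Z_m(x)=\frac{n^{m/2}}{\sqrt{m!}\binom nm}\sum_{t_1<\dots<t_m}g_{t_1}\otimes\dots\otimes g_{t_m}.
\]
Given $x$, the $g_t$ are jointly Gaussian with means $x/\sqrt n$ and cross-covariances $-I_d/n$. The tensor $\sqrt{m!}H_m(x)$ is the sum, over partial matchings of the $m$ positions, of the tensor with $-I_d$ on each matched pair and $x$ at each other position. So by Wick's formula each summand of $Z_m$ has conditional mean $n^{-m/2}\sqrt{m!}H_m(x)$, which proves the first claim.

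Unconditionally, the $g_t$ are independent standard Gaussians. Distinct summands are then uncorrelated, and
\[
\E\ip{A,Z_m}^2=\frac{n^m\|A\|^2}{n(n-1)\cdots(n-m+1)}\le\frac{\|A\|^2}{1-\binom m2/n}\le2\|A\|^2 .
\]
For a train, write $A_l[g]=\sum_i g(i)A_l[i]$. The sum of $\ip{A,g_{t_1}\otimes\dots\otimes g_{t_m}}$ over $t_1<\dots<t_m$ equals $y_{m,n}$, where $y_{0,t}=1$, $y_{l,0}=0$ for $l\ge1$, and $y_{l,t}=y_{l,t-1}+y_{l-1,t-1}A_l[g_t]$.
\end{proof}

\subsection{Lattice basis reduction}
\begin{theorem}[\cite{LLL82}]\label{thm:lll}
Given a rational basis of a lattice of rank $r$, one can find in polynomial time a nonzero lattice vector whose length is at most $2^{(r-1)/2}$ times that of a shortest one.
\end{theorem}

\section{Main Result}\label{sec:main}

Throughout, $\eps,\Delta\in(0,1)$ and $W\ge1$, and the learner is given the bounds that appear in each statement.

\begin{theorem}\label{thm:main}
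Let $f=\sum_{i\le k}c_i(\ip{u_i,\cdot})_+$ be $\Delta$-separated with $W(f)\le W$, and suppose that the $c_i$ and $u_i$ are rational with total bit length at most $B$. There is an algorithm that, given labeled examples with noise level
\[
\sigma\le 2^{-Cd(d+B)}(\eps\Delta/W)^{C},
\]
runs in time $\poly(d,k,B,W,1/\Delta,1/\eps)$ and, with probability at least $0.9$, outputs a network $\hat f$ that $\eps$-recovers $f$ and satisfies $\E(\hat f(x)-f(x))^2\le\eps^2$.
\end{theorem}

The output has at most $k$ neurons and a linear part, so it is a ReLU network of width at most $k+2$. For integer weights no separation hypothesis is needed.

\begin{corollary}\label{cor:exact}
Let $f=\sum_{i\le k}c_i(\ip{u_i,\cdot})_+$, where the $c_i$ and the entries of the $u_i$ are integers in $[-Q,Q]$. There is an algorithm that, given labeled examples with noise level $\sigma\le2^{-Cd(d+\log(kQ))}$, runs in time $\poly(d,k,Q)$ and, with probability at least $0.9$, outputs a network that equals $f$ on all of $\R^d$.
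\end{corollary}

By the Gaussian tail bound, both statements also hold for $N(0,\sigma^2)$ label noise after increasing $C$. To see that the dependence on $Q$ is necessary, consider the nonzero network $(Qx_1+x_2)_+-2(Qx_1)_++(Qx_1-x_2)_+$. It vanishes unless $Q|x_1|<|x_2|$, which has probability at most $1/Q$. Hence $\Omega(Q)$ examples are needed to tell it from zero.

Both results follow from our theorem on gradient examples.

\begin{theorem}\label{thm:grad}
Let $f$ be a $\Delta$-separated bias-free network of width $k$ with real weights and $W(f)\le W$. There is an algorithm that, given gradient examples with noise level $\nu$, runs in time $\poly(d,k,W,1+\nu,1/\Delta,1/\eps)$ and $\eps$-recovers $f$ with probability at least $0.99$.
\end{theorem}

\subsection{Proof Sketch and Comparison with Earlier Techniques}
By \eqref{eq:euler}, each label is an inner product between $x$ and the rational vector $\nabla f(x)$. Lattice reduction recovers such a vector from one accurate measurement, as in \cite{Fri86,ZG18}. The lattice algorithm of \cite{SZB21} solves directly for the weights of a single neuron. Here the lattice step only supplies gradients, and the neurons still have to be found.

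The tensors $L_j=\sum_ia_iw_i^{\otimes2j}$ can be estimated from linear statistics of the data. For positive $a_i$ they can be explored to high order by adding one tensor factor at a time and projecting onto a low-dimensional subspace after each step. This technique comes from the work of Li and Liu on mixtures \cite{LL22} and was applied to networks in \cite{DK25}; similar sweeps are used for matrix product states \cite{Cra10,BBK24}. For signed $a_i$, the first $\Omega(k)$ of the $L_j$ can vanish, and the procedure cannot start.

We therefore also use a \emph{quadratic} statistic. For smooth $f$,
\[
\sum_{b,c}\partial_b\partial_c(\partial_bf\,\partial_cf)-\Lap\|\nabla f\|^2=(\Lap f)^2-\|\nabla^2f\|^2 .
\]
This is the classical identity behind the very weak Hessian \cite{Iwa01}. The left side can be integrated against a test function using only the values of $\nabla f$. For a network, the right side is a measure carried by the pairwise intersections of the hyperplanes $w_i^\perp$. This gives access to the moments $M_j$ of a signed measure on the sphere, which spreads mass $a_ia_l\,s(w_i,w_l)$ uniformly over the great circle through $w_i$ and $w_l$.

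Two facts about this measure drive the proof. First, its total mass is
\[
M_0=L_0^2-\sum_{n\ge1}b_n\|L_n\|^2,\qquad b_n>0 .
\]
So however the neurons cancel at low orders, the scalars $L_0$ and $M_0$ cannot both be small unless every neuron is small. Second, nonzero total mass is enough to run the projection procedure, and positivity is not needed. Viewed as matrices, all the $M_j$ have low rank and the same trace, and we show that the projections nearly preserve this trace. The procedure may lose most of the circles, but it must retain part of at least one. We recover that circle, search along it for a neuron, subtract the neuron, and repeat.

The equality of traces uses the fact that all the hyperplanes pass through the origin. In the hard instance of \cite{LZZ24} the hyperplanes are parallel, so they never intersect and the quadratic statistic vanishes.

\section{From Labels to Gradients}\label{sec:lll}

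The next lemma follows the arguments of \cite{Fri86,ZG18}. We state it uniformly over the unknown vector, because in our application that vector depends on $x$.

\begin{lemma}\label{lem:lll}
Let $H\ge1$ and $\lambda\in(0,1)$, and let $0<\sigma\le\lambda(2^dH)^{-Cd}$ be rational. There is a polynomial-time algorithm for which the following holds with probability at least $1-\lambda$ over $x\sim N(0,I_d)$. Let $g=p/q$ be any vector with $(p,q)\in\Z^{d+1}$, $q\ge1$ and $\|(p,q)\|\le H$. Given $\sigma$ and any rational $\tilde x,\tilde y$ with $\|\tilde x-x\|_\infty\le\sigma$ and $|\tilde y-\ip{g,x}|\le\sigma$, the algorithm outputs $g$.
\end{lemma}

\begin{proof}
Consider the lattice of rank $d+1$ formed by the vectors
\[
\big(z,\;z_0,\;(\ip{z,\tilde x}-z_0\tilde y)/\sigma\big),\qquad (z,z_0)\in\Z^{d+1}.
\]
For $(z,z_0)=(p,q)$ the last coordinate has magnitude at most $\|p\|_1+q\le\sqrt{d+1}\,H$. So Theorem~\ref{thm:lll} returns a nonzero lattice vector of length at most $H'=2^{d/2}\sqrt{d+2}\,H$. Let $(z,z_0)$ be its coefficients. The algorithm outputs $z/z_0$.

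We have $|\ip{z-z_0g,x}|\le\sigma H'+\sigma(\|z\|_1+|z_0|)\le3d\sigma H'$. Thus the integer vector $u=qz-z_0p$ satisfies
\[
\|u\|_\infty\le2HH',\qquad|\ip{u,x}|\le3d\sigma HH'.
\]
For a fixed nonzero integer vector $u$, the second inequality has probability at most $3d\sigma HH'$. Hence the probability that some nonzero integer vector satisfies both is at most $(5HH')^d\cdot3d\sigma HH'\le\lambda$. This event depends only on $x$. Outside it we have $u=0$, that is, $z=z_0g$. Since $(z,z_0)\neq0$, it follows that $z_0\ne0$ and $z/z_0=g$.
\end{proof}

\section{Two Sequences of Moments}\label{sec:moments}

For a subspace $P\subseteq\R^d$ of dimension one or two, let
\[
R_j(P)=\E\,\xi^{\otimes 2j},\qquad \xi\text{ uniform on the unit sphere of }P .
\]
We also regard this symmetric tensor as the $d^j\times d^j$ matrix $\E(\xi\xi^\top)^{\otimes j}$. Its range consists of symmetric tensors over $P$, and $\|\xi\|=1$. Therefore, for every $d^{j-1}\times d^{j-1}$ matrix $X$,
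\begin{equation}\label{eq:trace}
R_0(P)=1,\qquad \operatorname{rank}R_j(P)\le j+1,\qquad \tr\big((X\otimes I_d)R_j(P)\big)=\tr\big(XR_{j-1}(P)\big).
\end{equation}
For $f$ as in \eqref{eq:normal}, put $P_{il}=\spn(w_i,w_l)$ and define
\[
L_j(f)=\sum_ia_iR_j(\R w_i),\qquad M_j(f)=\sum_{i\ne l}a_ia_l\,s(w_i,w_l)\,R_j(P_{il}),
\]
where the second sum is over ordered pairs. We first show that the scalars $L_0$ and $M_0$ detect any neuron that is not negligible.

\begin{lemma}\label{lem:mass}
Let $f$ be $\Delta$-separated with $W(f)\le1$. Let $n_0=\lceil\Delta^{-2}\log(2/\eps)\rceil$ and $\eta=(\eps/6n_0)^2$. If $|L_0(f)|<\eta$ and $|M_0(f)|<\eta$, then $|a_i|\le\eps$ for all $i$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ we have the convergent expansion
\[
\sqrt{1-t}=1-\sum_{n\ge1}b_nt^n,\qquad b_n=\frac{\binom{2n}{n}}{4^n(2n-1)}\ge\frac1{4n^2}.
\]
The terms $i=l$ may be added to the sum defining $M_0$, since they are zero. As $\sum_{i,l}a_ia_l\ip{w_i,w_l}^{2n}=\|L_n\|^2$, we get
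\[
M_0=L_0^2-\sum_{n\ge1}b_n\|L_n\|^2 .
\]
Hence $b_{n_0}\|L_{n_0}\|^2\le2\eta$, and so $\|L_{n_0}\|\le3n_0\sqrt\eta=\eps/2$. On the other hand, separation gives
\[
\|L_{n_0}\|\ge|\ip{w_i^{\otimes2n_0},L_{n_0}}|\ge|a_i|-(1-\Delta^2)^{n_0}\ge|a_i|-\eps/2 .\qedhere
\]
\end{proof}

Next we express both sequences through the gradient. For $g\in\R^d$ let
\[
Y_1(g)=g,\qquad Y_2(g)=gg^\top-\|g\|^2I_d .
\]

\begin{lemma}\label{lem:identity}
For each $j\ge0$ there are explicit numbers $\alpha_j,\beta_j$ of magnitude at least $1/(\pi(j+1))$ such that, for every $f$ as in \eqref{eq:normal} and every tensor $A$ of order $2j$,
\begin{align*}
\E\ip{Y_1(\nabla f(x))\otimes A,\,H_{2j+1}(x)}&=\alpha_j\ip{A,L_j(f)},\\
\E\ip{Y_2(\nabla f(x))\otimes A,\,H_{2j+2}(x)}&=\beta_j\ip{A,M_j(f)}.
\end{align*}
\end{lemma}

\begin{proof}
Define smooth functions of $t\in\R^d$ by
\[
\Phi_1(t)=\sum_b\partial_b\,\E\,Y_1(\nabla f(x+t))_b,\qquad \Phi_2(t)=\sum_{b,c}\partial_b\partial_c\,\E\,Y_2(\nabla f(x+t))_{bc}.
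\]
By \eqref{eq:stein}, the two left sides in the lemma equal $\ip{A,\nabla^{2j}\Phi_p(0)}/\sqrt{(2j+p)!}$ for $p=1,2$. From \eqref{eq:euler},
\begin{equation}\label{eq:phi1}
\Phi_1(t)=\sqrt{2/\pi}\,\sum_ia_i\,e^{-\ip{w_i,t}^2/2}.
\end{equation}

To compute $\Phi_2$, write $\nabla f=\sum_{i\ge0}g_i\chi_i$. Here $g_0=v$ and $\chi_0=1$, while $g_i=a_iw_i$ and $\chi_i(x)=\sgn\ip{w_i,x}$ for $i\ge1$. With $F_{il}(t)=\E[\chi_i(x+t)\chi_l(x+t)]$ we have
\[
\Phi_2=\sum_{i,l\ge0}\big(\partial_{g_i}\partial_{g_l}-\ip{g_i,g_l}\Lap\big)F_{il}.
\]
The terms with $i=l$ vanish because $F_{ii}=1$. The function $F_{0l}=F_{l0}$ depends only on $\ip{w_l,t}$, and $\partial_v\partial_{w_l}=\ip{v,w_l}\Lap$ on such functions. So these terms vanish too.

Now let $i,l\ge1$ be distinct, and let $\rho=\ip{w_i,w_l}$. Then $F_{il}(t)=\Psi(\ip{w_i,t},\ip{w_l,t})$, where
\[
\Psi(p,q)=\E[\sgn(X+p)\sgn(X'+q)]
\]
and $X,X'$ are standard Gaussians with correlation $\rho$. On such functions,
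\[
\partial_{w_i}\partial_{w_l}-\rho\Lap=(\partial_p+\rho\partial_q)(\rho\partial_p+\partial_q)-\rho(\partial_p^2+2\rho\partial_p\partial_q+\partial_q^2)=(1-\rho^2)\partial_p\partial_q .
\]
Moreover, $\partial_p\partial_q\Psi$ is four times the density of $(X,X')$ at $(-p,-q)$. At $(p,q)=(\ip{w_i,t},\ip{w_l,t})$ this density is $e^{-\|\Pi_{il}t\|^2/2}/(2\pi\sqrt{1-\rho^2})$, where $\Pi_{il}$ is the orthogonal projection onto $P_{il}$. We conclude that
\begin{equation}\label{eq:phi2}
\Phi_2(t)=\frac2\pi\sum_{i\ne l}a_ia_l\,s(w_i,w_l)\,e^{-\|\Pi_{il}t\|^2/2}.
\end{equation}

If $\Pi$ projects onto $P$, then $e^{-\|\Pi t\|^2/2}$ is the characteristic function of $z\sim N(0,\Pi)$. Its derivative of order $2j$ at zero is therefore $(-1)^j\,\E\|z\|^{2j}\,R_j(P)$. The moment $\E\|z\|^{2j}$ is $(2j-1)!!$ for a line and $2^jj!$ for a plane. So \eqref{eq:phi1} and \eqref{eq:phi2} prove the identities, with
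\[
\alpha_j=(-1)^j\sqrt{\frac2\pi}\,\frac{(2j-1)!!}{\sqrt{(2j+1)!}},\qquad\beta_j=(-1)^j\,\frac2\pi\,\frac{2^jj!}{\sqrt{(2j+2)!}}.
\]
The lower bounds follow from $1/(2j+1)\le4^{-j}\binom{2j}{j}\le1$.
\end{proof}

The identities give efficient estimators. We allow a small systematic error $D(x)$ in the gradients, since we will subtract neurons that are known only approximately.

\begin{lemma}\label{lem:estimate}
Let $W(f)\le1$. Suppose that we can draw independent pairs $(x,G)$ with $G=\nabla f(x)+D(x)+\zeta$, where $x,\zeta$ are as in a gradient example, $\sup_x\|D(x)\|\le3$ and $\E\|D(x)\|^2\le\kappa^2$. Let $A$ be a train of order $2j$, rank $r$ and norm one. Then, with probability at least $1-\lambda$, we can estimate $\ip{A,L_j(f)}$ and $\ip{A,M_j(f)}$ to within $\tau+Cd^2(j+1)\kappa$ in time $\poly(d,j,r,1+\nu,1/\tau,\log(1/\lambda))$.
\end{lemma}

\begin{proof}
Fix $p\in\{1,2\}$. Let $z$ be the tensor of order $p$ with entries $z_b=\ip{e_b\otimes A,Z_{2j+p}(x)}$ for $b\in[d]^p$, and let $X=\ip{Y_p(G),z}$. By Lemma~\ref{lem:features}, $X$ is efficiently computable, $\E z=0$ and $\E\|z\|^2\le2d^2$. We have $\|Y_p(G)\|\le\sqrt d\,(4+\|\zeta\|)^2$, and $\zeta$ is independent of $z$. Hence $\E X^2\le\poly(d,1+\nu)$, and the median-of-means estimator approximates $\E X$ to within $\tau/(\pi(j+1))$ in the stated time.

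It remains to bound the bias. The tensor $\E_\zeta Y_p(g+\zeta)-Y_p(g)$ does not depend on $g$, so $\zeta$ does not affect $\E X$. For $\|g\|\le1$ and $\|D\|\le3$ we have $\|Y_p(g+D)-Y_p(g)\|\le10\sqrt d\,\|D\|$. By Cauchy--Schwarz, $\E X$ is therefore within $15d^{3/2}\kappa$ of the corresponding left side in Lemma~\ref{lem:identity}. Dividing by $\alpha_j$ or $\beta_j$ finishes the proof.
\end{proof}

\section{Finding a Subspace in a Signed Mixture}\label{sec:find}

We now show that a signed mixture of lines and planes with non-negligible total mass reveals at least one of its components. No separation between the components is assumed.

\begin{theorem}\label{thm:find}
Let $K_j=\sum_{l=1}^Nm_lR_j(P_l)$, where each $P_l\subseteq\R^d$ has dimension one or two and $\sum_l|m_l|\le1$. Let $\eta,\delta,\lambda\in(0,1)$. There are a number $\Lambda=\poly(d,N,1/\eta,1/\delta)$ and an algorithm \textsc{Find} with the following properties.
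\begin{enumerate}
\item It accesses the mixture only by requesting values $\ip{A,K_j}$ to within $1/\Lambda$, where $j\le\Lambda$ and $A$ is a train of norm one and rank at most $\Lambda$.
\item It runs in time $\poly(\Lambda,\log(1/\lambda))$ and outputs a list of unit vectors.
\item If $|K_0|\ge\eta$, then with probability at least $1-\lambda$ there is an index $l$ with $|m_l|\ge\eta/2N$ such that every unit vector $w\in P_l$ has $s(w,c)\le\delta$ for some $c$ in the list.
\end{enumerate}
\end{theorem}

The algorithm first builds trains that correlate with $\xi^{\otimes J}$ for some $\xi\in P_l$, where $J$ is large. The next lemma extracts $\xi$ from such a train. Its proof is a classical simulation of single-site measurements on a matrix product state, in the manner of \cite{Vid03}.

\begin{lemma}\label{lem:decode}
Let $\omega,\delta'\in(0,1)$ and $J=n\,d(d+1)/2$, where $n\ge Cd^2\delta'^{-2}\log(2d/\omega)$ is an integer. There is a randomized algorithm that, given a train $T$ of order $J$, rank $r$ and norm one, runs in time $\poly(d,J,r)$ and outputs a unit vector $c$ with the following property. For every unit vector $\xi$ with $|\ip{T,\xi^{\otimes J}}|\ge\omega$,
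\[
\Pr\big[\min\nolimits_\pm\|c\pm\xi\|\le\delta'\big]\ge\omega^2/4 .
\]
\end{lemma}

\begin{proof}
For $a\le b$ let $u_{ab}=(e_a+e_b)/\|e_a+e_b\|$. Assign $n$ of the $J$ tensor positions to each pair $(a,b)$. At those positions use an orthonormal basis of $\R^d$ whose first vector is $u_{ab}$. In the resulting product basis $T$ is still a train of rank $r$, with matrices $T_t[i]$ say.

Sample $(i_1,\dots,i_J)$ with probability equal to the square of the corresponding coordinate of $T$. This can be done one index at a time. Indeed, the probability of a prefix $(i_1,\dots,i_t)$ is $y\Gamma_ty^\top$, where $y=T_1[i_1]\cdots T_t[i_t]$, $\Gamma_J=1$ and $\Gamma_{t-1}=\sum_iT_t[i]\Gamma_tT_t[i]^\top$. Let $p_{ab}$ be the fraction of the positions assigned to $(a,b)$ at which the sampled index is $1$. Form the symmetric matrix $X$ with $X_{aa}=p_{aa}$ and $X_{ab}=p_{ab}-(p_{aa}+p_{bb})/2$ for $a<b$. Output a unit eigenvector $c$ for the largest eigenvalue of $X$.

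Fix $\xi$. Let $\mathcal E$ be the set of index sequences for which $|p_{ab}-\ip{u_{ab},\xi}^2|\le\delta'/8d$ for all $a\le b$. On $\mathcal E$ we have $\|X-\xi\xi^\top\|\le\delta'/4$. Since $c$ minimizes $\|X-cc^\top\|$ among unit vectors, we then have $\min_\pm\|c\pm\xi\|\le\|cc^\top-\xi\xi^\top\|\le\delta'/2$.

Let $\Pi$ be the projection onto the coordinates in $\mathcal E$. If we sampled from $\xi^{\otimes J}$ in place of $T$, the indices would be independent and $p_{ab}$ would have mean $\ip{u_{ab},\xi}^2$. Hoeffding's inequality therefore gives
\[
\|(I-\Pi)\xi^{\otimes J}\|^2\le2d^2e^{-n\delta'^2/32d^2}\le\omega^2/4 .
\]
It follows that $\|\Pi T\|\ge|\ip{T,\Pi\xi^{\otimes J}}|\ge\omega/2$. Finally, $\Pr[\mathcal E]=\|\Pi T\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:find}}
\begin{proof}
Set
\[
\theta=\frac\eta{2N},\qquad\delta'=\frac{\theta\delta}6,\qquad R=N(J+1),\qquad\omega^2=\frac\theta{2R},\qquad\tau=\frac\eta{6JR},
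\]
where $J$ is the least order that satisfies the hypothesis of Lemma~\ref{lem:decode}. Since $\log(1/\omega)$ grows only logarithmically in $J$, we have $J=\poly(d,N,1/\eta,1/\delta)$. Let $\Lambda=dR/\tau$.
\medskip

\noindent\textit{Definition of Algorithm} \textsc{Find}.
\begin{enumerate}
\item Let $U_0$ be the $1\times1$ identity matrix. For $j=1,\dots,J$, put $E_j=U_{j-1}\otimes I_d$ and compute a symmetric estimate $\hat S_j$ of $S_j=E_j^\top K_jE_j$ with $\|\hat S_j-S_j\|_{\rm op}\le\tau$. Let the columns of $V_j$ be orthonormal eigenvectors of $\hat S_j$ for the eigenvalues of magnitude greater than $2\tau$. Set $U_j=E_jV_j$. If there are no such eigenvalues, or more than $R$ of them, output the empty list.
\item Run the algorithm of Lemma~\ref{lem:decode} $\lceil4\omega^{-2}\log(2/\lambda)\rceil$ times on each column of $U_J$.
\item For all vectors $c_1,c_2$ obtained in step (2) and all $t_1,t_2\in\delta'\Z\cap[-2/\theta,2/\theta]$, list the normalization of $t_1c_1+t_2c_2$ if this vector is nonzero.
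\end{enumerate}

By induction, the columns of $U_j$ and of $E_j$ are orthonormal trains of rank at most $R$. The matrix $S_j$ has at most $dR$ rows. Each entry is the inner product of $K_j$ with a tensor product of two columns of $E_j$. So entrywise accuracy $1/\Lambda$ suffices in step (1), and the first two properties hold.
\medskip

\noindent\textit{Proof of Correctness.}
By \eqref{eq:trace}, $\operatorname{rank}S_j\le\operatorname{rank}K_j\le R$. Weyl's inequality then shows that $\hat S_j$ has at most $R$ eigenvalues of magnitude greater than $\tau$.

Let $\mu_j=\tr(U_j^\top K_jU_j)$, so that $\mu_0=K_0$. The last identity in \eqref{eq:trace} gives
\[
\tr S_j=\tr\big((U_{j-1}U_{j-1}^\top\otimes I_d)K_j\big)=\mu_{j-1}.
\]
With $\Pi_j=I-V_jV_j^\top$, it follows that $\mu_{j-1}-\mu_j=\tr(\Pi_jS_j\Pi_j)$. The matrix $\Pi_jS_j\Pi_j$ has operator norm at most $3\tau$ and rank at most $R$. Thus $|\mu_{j-1}-\mu_j|\le3R\tau$. If $|K_0|\ge\eta$, we obtain $|\mu_j|\ge\eta/2$ for all $j\le J$. In particular, no $V_j$ is empty.

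Since $\mu_J=\sum_lm_l\tr(U_J^\top R_J(P_l)U_J)$, there is an index $l$ with
\[
|m_l|\cdot\E\|U_J^\top\xi^{\otimes J}\|^2\ge\theta,
\]
where $\xi$ is a uniform unit vector in $P_l$. Both factors are at most $1$, so both are at least $\theta$. Hence the set $\Xi$ of unit vectors $\xi\in P_l$ with $\|U_J^\top\xi^{\otimes J}\|^2\ge\theta/2$ has measure at least $\theta/2$.

Choose $\xi_1\in\Xi$. If $P_l$ is a line, let $\xi_2=\xi_1$. If it is a plane, the unit vectors $\xi\in P_l$ with $s(\xi,\xi_1)<\theta/2$ have measure $\frac2\pi\arcsin(\theta/2)<\theta/2$, so we can choose $\xi_2\in\Xi$ with $s(\xi_1,\xi_2)\ge\theta/2$. In either case, every unit vector $w\in P_l$ is a combination of $\xi_1$ and $\xi_2$ with coefficients of magnitude at most $2/\theta$.

Each of $\xi_1^{\otimes J}$ and $\xi_2^{\otimes J}$ has inner product of magnitude at least $\omega$ with some column of $U_J$. By Lemma~\ref{lem:decode}, with probability at least $1-\lambda$, step (2) produces vectors $c_1,c_2$ within $\delta'$ of $\pm\xi_1,\pm\xi_2$. Round the coefficients of $w$ toward zero to multiples of $\delta'$. This gives a vector $t_1c_1+t_2c_2$ of step (3) at distance at most $2\delta'+4\delta'/\theta\le\delta$ from $w$. Its normalization $c$ satisfies $s(w,c)\le\delta$.
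\end{proof}

\section{Learning the Network}\label{sec:learn}

The list produced by \textsc{Find} contains many vectors that are not near any neuron. Separation lets us discard these, and sharpen the others to any desired accuracy, with one step of tensor power iteration. It is important that the accuracy required of the starting point depends only logarithmically on the final accuracy.

\begin{lemma}\label{lem:refine}
Let $f$ be $\Delta$-separated with $W(f)\le1$, and let $\theta,\gamma\in(0,1)$. Put $\tau=\gamma\theta^2\Delta^2/130$ and $n=\lceil8\Delta^{-2}\log(1/\tau)\rceil$. There is an algorithm \textsc{Refine} that takes a unit vector $c$ and gradient examples, runs in time $\poly(d,1+\nu,1/\tau,\log(1/\lambda))$, and either rejects or returns a pair $(\hat a,\hat w)$. With probability at least $1-\lambda$:
\begin{enumerate}
\item if it returns a pair, then $|\hat a-a_i|\le\gamma$ and $s(\hat w,w_i)\le\gamma$ for some neuron $i$;
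\item if $|a_i|\ge\theta$ and $s(c,w_i)\le1/(2\sqrt n)$, then it returns such a pair for this $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of $p=\sum_la_l\ip{c,w_l}^{2n-1}w_l$ are $\ip{c^{\otimes(2n-1)}\otimes e_b,L_n(f)}$. Use Lemma~\ref{lem:estimate} with $D=0$ to compute $\hat p$ with $\|\hat p-p\|\le\tau$. Reject if $\|\hat p\|<\theta/2$. Otherwise let $\hat w=\hat p/\|\hat p\|$, and let $\hat a$ be an estimate of $\ip{\hat w^{\otimes2n},L_n(f)}$ to within $\tau$.

The neurons with $s(c,w_l)\ge\Delta/2$ contribute to $p$ a vector of norm at most $(1-\Delta^2/4)^{n/2}\le\tau$. At most one neuron has $s(c,w_i)<\Delta/2$. If we do not reject, such a neuron exists because $2\tau<\theta/2$, and $\hat p$ lies within $2\tau$ of $\R w_i$. Hence
\[
s(\hat w,w_i)\le4\tau/\theta\le\min\{\gamma,\Delta/2\}.
\]
All other neurons then have $s(\hat w,w_l)\ge\Delta/2$. Using $n\tau\le4/\Delta^2$, we get
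\[
|\hat a-a_i|\le2\tau+n(4\tau/\theta)^2\le2\tau+64\tau/(\theta^2\Delta^2)\le\gamma .
\]
This proves (1). Under the hypothesis of (2) we have $s(c,w_i)<\Delta/2$ and $|\ip{c,w_i}|^{2n-1}\ge(1-1/4n)^n\ge3/4$. So $\|\hat p\|\ge3\theta/4-2\tau\ge\theta/2$, and we do not reject.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}
\begin{proof}
Dividing the gradients and $\eps$ by $W$, we may assume $W(f)\le1$. Let $\eta$ be as in Lemma~\ref{lem:mass}, and put $N=k^2$ and $\theta=\eta/2N$. For a given $\gamma$, let $n$ be as in Lemma~\ref{lem:refine}, let $\delta=1/(2\sqrt n)$, and let $\Lambda$ be as in Theorem~\ref{thm:find}. We choose $\gamma$ so that
\begin{equation}\label{eq:gamma}
\gamma\le\min\{\eps,\Delta/5,1/k\},\qquad Cd^2(\Lambda+1)\cdot4k\sqrt\gamma\le\frac1{2\Lambda},
\end{equation}
with $C$ from Lemma~\ref{lem:estimate}. Since $\Lambda=\poly(d,k,1/\eps,1/\Delta,\log(1/\gamma))$, this is possible with $1/\gamma=\poly(d,k,1/\eps,1/\Delta)$.
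\medskip

\noindent\textit{Definition of the Algorithm.}
We maintain a set $\mathcal N$ of pairs, initially empty, and write $h(x)=\sum_{(\hat a,\hat w)\in\mathcal N}\hat a|\ip{\hat w,x}|$. Every estimate uses fresh examples. We perform at most $k+1$ rounds of the following steps.
\begin{enumerate}
\item Run \textsc{Find} twice with parameters $N,\eta,\delta$, once with the estimator of Lemma~\ref{lem:estimate} for $L_j$ and once with the estimator for $M_j$. In both runs, replace each gradient example $(x,G)$ by $(x,G-\nabla h(x))$.
\item Run \textsc{Refine} with parameters $\theta,\gamma$ on every vector in the two lists, using unmodified examples. Process the returned pairs in turn, adding $(\hat a,\hat w)$ to $\mathcal N$ if $s(\hat w,\hat w')>\Delta/2$ for every direction $\hat w'$ already in $\mathcal N$.
\item If nothing was added in this round, stop.
\end{enumerate}
Finally, estimate $v=\E G$ to within $\eps$ by an empirical mean $\hat v$, and output $\ip{\hat v,x}+h(x)$.
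\medskip

\noindent\textit{Proof of Correctness.}
The running time is polynomial. We choose the individual failure probabilities so that all estimates and subroutine calls meet their guarantees with probability at least $0.99$, and we assume that they do.

By Lemma~\ref{lem:refine}(1), every returned pair is within $\gamma$ of a neuron of $f$. Since $\gamma\le\Delta/5$, step (2) keeps exactly one pair for each neuron that has been returned. These errors do not accumulate over the rounds, because \textsc{Refine} always uses the original examples.

Consider the start of a round. Let $f'$ be obtained from $f$ by deleting the neurons represented in $\mathcal N$. Then $f'$ is $\Delta$-separated, $W(f')\le1$, and
\[
G-\nabla h(x)=\nabla f'(x)+D(x)+\zeta,\qquad D=\nabla(f-f'-h).
\]
We have $\|D(x)\|\le2+k\gamma\le3$. Take a stored pair $(\hat a,\hat w)$ and its neuron $(a,w)$, with signs chosen so that $\ip{w,\hat w}\ge0$. Then $\|w-\hat w\|\le\sqrt2\gamma$, and the signs of $\ip{w,x}$ and $\ip{\hat w,x}$ differ with probability at most $\arcsin(\gamma)/\pi\le\gamma/2$. So this pair contributes at most $\gamma+\sqrt2\gamma+\sqrt{2\gamma}\le4\sqrt\gamma$ to the $L^2$ norm of $D$. Hence Lemma~\ref{lem:estimate} applies to $f'$ with $\kappa=4k\sqrt\gamma$. By \eqref{eq:gamma}, it answers all requests of \textsc{Find} about $L_j(f')$ and $M_j(f')$ to within $1/\Lambda$. Each of these sequences is a mixture of at most $N$ components whose weights have absolute sum at most $1$.

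Suppose that $f'$ has a neuron with weight of magnitude greater than $\eps$. By Lemma~\ref{lem:mass}, $|L_0(f')|\ge\eta$ or $|M_0(f')|\ge\eta$. By Theorem~\ref{thm:find}, one of the two lists then approximates, to within $\delta$, every unit vector of a component whose weight has magnitude at least $\theta$. This component is a line $\R w_i$ with $|a_i|\ge\theta$, or a plane $P_{il}$ with $|a_ia_l|\ge\theta$. In both cases it contains the direction $w_i$ of a neuron of $f'$ with $|a_i|\ge\theta$. By Lemma~\ref{lem:refine}(2), that neuron is returned and added to $\mathcal N$.

As $f$ has at most $k$ neurons, one of the first $k+1$ rounds adds nothing. By the previous paragraph, every neuron missing from $\mathcal N$ at that point has $|a_i|\le\eps$. Thus the output $\eps$-recovers $f$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
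Let $m$ be the number of examples used by Theorem~\ref{thm:grad} with $\nu=0$ and accuracy $\eps/(k+1+2W)$. Almost surely, $\nabla f(x)$ is the sum of $c_iu_i$ over the indices with $\ip{u_i,x}>0$. It therefore equals $p/q$, where $q$ is the product of all denominators in $f$ and $\|(p,q)\|\le H=2^{O(B)}$.

By \eqref{eq:euler}, we may apply Lemma~\ref{lem:lll} to each of $m$ labeled examples, with $\lambda=1/(100m)$. The assumed bound on $\sigma$ leaves room to first round each example to a polynomial number of bits. With probability at least $0.99$, all $m$ gradients are computed correctly. Running the algorithm of Theorem~\ref{thm:grad} on them and using \eqref{eq:pac} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For non-parallel integer vectors $u,u'$, the number $\|u\|^2\|u'\|^2-\ip{u,u'}^2$ is a positive integer. So $f$ is $\Delta$-separated with $\Delta=1/(2dQ^2)$. Also $W(f)\le W=k\sqrt d\,Q^2$. The gradients are integer vectors, so the previous proof applies with $H=W+1$. This gives the stated noise level and running time.

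In the normal form, $v$ and every $a_iw_i$ lie in $\frac12\Z^d$, and in particular $|a_i|\ge1/2$. We $\eps$-recover $f$ with $\eps=1/(20W)$. Then every neuron is found, and each $\hat a$ has the correct sign. Moreover, $\hat v$ is within $\eps$ of $v$, and each $\hat a\hat w$ is within $\eps+\sqrt2W\eps<1/4$ of the corresponding $\pm a_iw_i$. Rounding to $\frac12\Z^d$ gives these vectors exactly. They determine $f(x)=\ip{v,x}+\sum_i\sgn(a_i)|\ip{a_iw_i,x}|$.
\end{proof}

\section{Conclusions}
We showed that bias-free one hidden layer ReLU networks with polynomially bounded integer weights can be recovered exactly, in polynomial time, from Gaussian examples with zero or exponentially small label noise. The same algorithm learns bias-free networks with bounded rational weights and inverse polynomial angular separation. The cancellations behind the correlational lower bounds are overcome by a quadratic statistic of the gradient, whose total mass can be followed to moments of high order.

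Separation is necessary for exact recovery. We do not know whether it can be removed for PAC learning. We also do not know whether Theorem~\ref{thm:main} extends to arbitrary real weights, for which our method of computing gradients is unavailable.

\end{document}
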